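\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,palatino,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\accept}{\textsf{accept}}
\newcommand{\reject}{\textsf{reject}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Distribution Testing with Little Memory and No Secrets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what fraction of corrupted samples a streaming uniformity tester can withstand when the adversary can read its memory. We determine the trade-off between memory, samples and corruption up to logarithmic factors, and up to constant factors in its two main regimes. These regimes correspond to the two testers of Canonne and Yang (2024), and the sample complexity can jump by a polynomial factor between them. We also show that, in a wide range of parameters, a deterministic tester can be as robust as domain compression, by extracting its hash function from the corrupted stream.
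\end{abstract}

\section{Introduction}

A uniformity tester receives $n$ i.i.d.\ samples from a distribution $p$ over $[k]$. It must tell whether $p$ is the uniform distribution $u$ or is \emph{far} from it, meaning that $\tv(p,u)>\eps$. Canonne and Yang~\cite{CY} gave two ways to do this in one pass with $m$ bits of memory. The first, \emph{repetition}, stores a short batch of samples, computes a statistic, and averages over batches. It uses about $k/(\eps^4m)$ samples. The second, \emph{domain compression}, hashes the domain until the histogram fits in memory, and uses about $k/(\eps^2\sqrt m)$ samples. By this measure the second tester is the worse one as soon as $m$ is somewhat larger than $1/\eps^4$.

The same paper remarks that the low sensitivity of its batch statistic might be useful for robustness. However, the batch tester is deterministic, so whoever tampers with the stream knows what is in its memory. This suggests a question which, to our knowledge, has not been studied: \emph{how much corruption can an $m$-bit tester withstand if it has no secrets?}

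We show that the answer involves both testers, and needs no third one. Repetition withstands a corruption rate of about $\eps^2m/k$. Any tester that withstands noticeably more needs about as many samples as domain compression, which from then on is optimal. Beyond a rate of about $\eps\sqrt{m/k}$, no number of samples is enough.

\paragraph{Setting.} A tester has a state $\sigma_t\in\{0,1\}^m$, which is a function of $t$, of $\sigma_{t-1}$, of the $t$-th element of the stream, and of the tester's coins. Its answer is read from $\sigma_n$. Only the state is charged as memory. The tester \emph{tolerates} the rate $\gamma\ge0$ if the following holds for every $p$ that is uniform or far. With probability at least $2/3$ over its coins and $X\sim p^n$, it answers correctly on \emph{every} stream that differs from $X$ in at most $\gamma n$ positions. Thus $p$ is fixed first, and the adversary then sees all samples and all coins. For a deterministic tester this is the usual strong contamination model.

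\paragraph{Regime of parameters.} We write $C$ and $c$ for sufficiently large and sufficiently small positive absolute constants, which may change between occurrences, and $\log$ for $\log_2$. We assume throughout that
\begin{equation}\label{eq:regime}
0<\eps\le 1/10,\qquad C\log(kn)\le m\le\min(n,k).
\end{equation}
At the upper end, a logarithmic factor more memory would hold the whole histogram. We set
\[
n_0=\min\bigl(n,\lceil k/\eps^2\rceil\bigr),\qquad s=\frac{m}{\log(2+n_0/m)}.
\]
Up to a constant factor, $s$ is the largest number of bins for which a histogram of $n_0$ samples fits in memory.

\paragraph{Prior work.} The closest work is that of Acharya, Sun, and Zhang~\cite{ASZ}. They show that with unlimited memory and $n\ge C\sqrt k/\eps^2$, the largest tolerable rate is $\Theta(\min(\eps^2n/k,\eps^2\sqrt{n/k},\eps))$. They also consider users who send a few bits per sample to a server, and for that problem they combine domain compression~\cite{ACHST} with the empirical distance statistic of~\cite{DGPP}. Our Theorem~\ref{thm:comp} is essentially their protocol run on a stream, and we include it to match our lower bound. Their server keeps all messages, so their lower bounds do not capture the effect of limited memory.

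For uncorrupted streams, Diakonikolas, Gouleakis, Kane, and Rao~\cite{DGKR} proved $n=\Omega(k/(\eps^2m))$, and $n=\Omega(k\log k/(\eps^4m))$ in a restricted range. Li and Lyu~\cite{LL} extended the first bound, up to logarithms, to several passes. Adversaries who read the memory are the subject of the white-box streaming model~\cite{ABJ}, in which they choose the entire input. Memory limits have also been studied for adversarial hypothesis testing~\cite{MP} and for robust Gaussian mean testing on i.i.d.\ streams~\cite{PGV}. We know of no earlier bound on the tolerable rate of uniformity testing as a function of both $m$ and $n$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Number of samples}&\textbf{Largest tolerable rate}&\textbf{Tester}\\\hline
$C\frac{k\log k}{\eps^4m}\le n\le\frac{k^{0.99}}{\eps^2\sqrt m}$&$\Theta\bigl(\frac{\eps^2m}{k\log k}\bigr)$&repetition\\\hline
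$C\frac{k}{\eps^2\sqrt s}\le n\le\frac{k}{\eps^2}$&$\Theta\Bigl(\frac{\eps^2}{k}\sqrt{\frac{mn}{\log(2+n/m)}}\Bigr)$&compression\\\hline
$n>\frac{k}{\eps^2}$&$\Omega(\eps\sqrt{s/k})$ and $O(\eps\sqrt{m/k})$&compression\\\hline
\end{tabular}
\caption{Robustness with $m$ bits of memory, from Theorems~\ref{thm:lb}, \ref{thm:rep} and~\ref{thm:comp}.}
\label{tab}
\end{table}

\subsection{Our results}

Our main result limits the robustness of every tester.

\begin{theorem}\label{thm:lb}
Suppose that a tester with $m$ bits of memory and $n$ samples tolerates the rate $\gamma$. Then
\begin{equation}\label{eq:lb1}
\gamma\le C\min\left(\frac{\eps^2}{k}\sqrt{\frac{mn}{\log(2+n/m)}},\ \eps\sqrt{\frac mk}\right).
\end{equation}
If moreover $R:=k^2/(\eps^4mn^2)$ is at least $2\cdot10^6$, then
\begin{equation}\label{eq:lb2}
\gamma\le C\frac{\eps^2m}{k\log R}\qquad\text{and}\qquad n\log n\ge c\frac{k}{\eps^4m}.
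\end{equation}
\end{theorem}

Each half of this theorem is matched by one of the two strategies of~\cite{CY}.

\begin{theorem}\label{thm:rep}
If $n\ge Ck\log k/(\eps^4m)$, then a deterministic tester based on repetition tolerates the rate $c\eps^2m/(k\log k)$.
\end{theorem}

\begin{theorem}\label{thm:comp}
If $n\ge Ck/(\eps^2\sqrt s)$, then a randomized tester based on domain compression tolerates the rate $c\eps^2\sqrt{sn_0}/k$.
\end{theorem}

Table~\ref{tab} collects the resulting bounds. More generally, whatever any tester achieves with $m$ bits, one of these two achieves with $m'=Cm\log^2(kn)$ bits, as long as $m'$ satisfies~\eqref{eq:regime}. Use the first if $R\ge2\cdot10^6$, and the second otherwise.

As an example, take constant $\eps$ and $m=\sqrt k$. The rate $c/(\sqrt k\log k)$ can be tolerated with $O(\sqrt k\log k)$ samples. The slightly larger rate $C/\sqrt k$ requires $\Omega(k^{3/4})$ samples, although $O(\sqrt k)$ would do with unlimited memory. The rate $Ck^{-1/4}$ cannot be tolerated at all.

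Canonne and Yang ask whether randomization helps streaming uniformity testers. One might expect it to help here, since only the randomized tester reaches the higher rates. Our last result shows that a deterministic tester reaches them too.

\begin{theorem}\label{thm:det}
Let $\ell=\log(k/\eps)$. If $C\ell\le s\le\eps k$ and $n\ge Ck\sqrt\ell/(\eps^2\sqrt s)$, then a deterministic tester tolerates the rate $c\eps^2\sqrt{sn_0}/k$.
\end{theorem}

This tester is not explicit: its transition function contains a table obtained by the probabilistic method. In contrast with the coins allowed in our model, coins that are \emph{hidden} from the adversary can save an exponential amount of memory (Remark~\ref{rk:secret}).

\subsection{Outline of techniques}

\begin{itemize}
\item For Theorem~\ref{thm:lb} we draw $p$ at random, and consider the law of the next sample given the tester's state. Known lower bounds show that this law is too close to uniform to be of use~\cite{SVW,DGKR}. Our adversary \emph{makes} it so. As in Marton's coupling~\cite{Mar}, it corrects one sample at a time, but it only has to correct what the state can predict. It pays the $\ell_1$ norm of the bias that it removes, and the tester gains the squared $\ell_2$ norm of the bias that remains. Removing everything gives~\eqref{eq:lb1}, and removing only the large coordinates gives~\eqref{eq:lb2}.

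\item To bound the bias we express it through the score of the samples. The logarithm in~\eqref{eq:lb1} comes from comparing many time scales, an idea that Braverman, Garg, and Woodruff~\cite{BGW} used for the coin problem.

\item For Theorem~\ref{thm:det} we read a seed from the fluctuations of a coarse histogram. Seeds have been extracted from uncorrupted random-order streams before~\cite{BVWY}. Here the adversary can choose among exponentially many seeds, and it knows the samples on which the seed will be used. We therefore prove a version of domain compression with exponentially small failure probability, and shorten its seed by Newman's argument~\cite{New}.
\end{itemize}

\section{Attacking via Posterior Means}

We prove Theorem~\ref{thm:lb}. Information is measured in nats, so a state has entropy at most $m$. By~\eqref{eq:regime} we may assume $k\ge1000$.

We use a continuous version of Paninski's family~\cite{Pan}. Let $r=\lfloor k/2\rfloor$, and label the domain by pairs $(i,z)\in[r]\times\{\pm1\}$, with one spare element if $k$ is odd. Set
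\[
p_\theta(i,z)=\frac{1+z\theta_i}{k},
\]
and give the spare element mass $1/k$. Draw $\theta$ uniformly from $[-\alpha,\alpha]^r$, where $\alpha=5\eps\le1/2$. The distance $\tv(p_\theta,u)=\|\theta\|_1/k$ has mean at least $0.249\alpha$ and variance at most $\alpha^2/(24k)$. By Chebyshev's inequality, $p_\theta$ is far with probability at least $9/10$.

\subsection{The attack}

Fix the tester's coins and a threshold $\tau\ge0$. All our estimates will be uniform in the coins. Suppose the attack has been defined for the first $t$ samples. This determines the joint law of $\theta$ and $\sigma_t$, and we let
\[
v=\E[\theta\mid\sigma_t],\qquad w_i=v_i\mathbf 1\{|v_i|\le\tau\}.
\]
We write $v^t,w^t$ when the time matters. If the next sample is $(i,z)$ with $zv_i>\tau$, the adversary replaces it by $(i,-z)$ with probability $|v_i|/(1+|v_i|)$. Otherwise it does nothing.

Given $\sigma_t$, the true sample has law $p_v$. Hence the delivered sample has law $p_w$, and a replacement occurs with probability $\|v-w\|_1/k$. The total number $F$ of replacements therefore satisfies
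\begin{equation}\label{eq:cost}
\E F=\frac1k\sum_{t<n}\E\|v^t-w^t\|_1.
\end{equation}
Let $\mu_t$ be the law of $\sigma_t$ under attack, and $\nu_t$ its law on uncorrupted uniform samples. We have $\KL(p_w\|u)\le\chi^2(p_w\|u)=2\|w\|_2^2/k$. The chain rule and data processing, applied at each step, give
\begin{equation}\label{eq:kl}
\KL(\mu_n\|\nu_n)\le\frac2k\sum_{t<n}\E\|w^t\|_2^2.
\end{equation}

Suppose that the right side of~\eqref{eq:kl} is at most $1/50$ for all coins, and now average over the coins. By Pinsker's inequality, the attacked tester accepts with probability at least $2/3-1/10$. The event that it accepts, $p_\theta$ is far, and $F\le\gamma n$ has probability at most $1/3$. So $\Pr[F>\gamma n]\ge 2/3-2/10-1/3>1/10$. As $F$ is an integer, we conclude that
\begin{equation}\label{eq:need}
\E F\ge\max(1,\gamma n)/10.
\end{equation}
It remains to bound $v$. The attack uses only the current state, the current sample and fresh coins. The tester and the adversary together thus form a \emph{randomized $m$-bit machine} that reads the true samples: its initial state is fixed, and each transition uses fresh coins and does not depend on $\theta$.

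\subsection{What a state can predict}

The \emph{score} of a sample $(i,z)$ is the vector $\xi=\frac{z}{1+z\theta_i}e_i\in\mathbb R^r$. The spare element has score zero. Under $p_\theta$ we have $\E\xi=0$ and $\|\xi\|_1\le2$. Let $S_t$ be the sum of the scores of the first $t$ true samples, and let $g=\E[S_t\mid\theta,\sigma_t]$.

For a state $\sigma$, the polynomial $f(\theta)=\Pr[\sigma_t=\sigma\mid\theta]$ has gradient $\E[S_t\mathbf 1\{\sigma_t=\sigma\}\mid\theta]$. Integration by parts gives $\E[\theta_if(\theta)]=\E[\frac12(\alpha^2-\theta_i^2)\partial_if(\theta)]$. Therefore $v_i=\E[\frac12(\alpha^2-\theta_i^2)g_i\mid\sigma_t]$, and the rescaled vector $\bar v=2v/\alpha^2$ satisfies
\begin{equation}\label{eq:stein}
|\bar v_i|\le\E\bigl[\,|g_i|\bigm|\sigma_t\bigr].
\end{equation}

Define $\psi_L(x)=x\arsinh(kx/(8L))$. This function is even and convex. Since $\arsinh y\ge y/(1+y)$ for $y\ge0$,
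\begin{equation}\label{eq:psi}
\psi_L(x)\ge\frac{x^2}{8L/k+|x|}.
\end{equation}

\begin{lemma}\label{lem:score}
Fix $\theta$. Let $S$ be the sum of the scores of at most $L$ independent samples from $p_\theta$, and let $W$ be any discrete random variable. Then $\E\sum_i\psi_L(\E[S_i\mid W])\le4I(S;W)$.
\end{lemma}

\begin{proof}
Each pair has mass $2/k$, and $e^x-1-x\le2(\cosh x-1)$. So for all $a\in\mathbb R^r$,
\[
\ln\E e^{\langle a,S\rangle}\le\frac{4L}k\sum_i(\cosh 2a_i-1).
\]
Condition on a value of $W$, let $G=\E[S\mid W]$, and choose $2a_i=\arsinh(kG_i/(8L))$. Since $\cosh y-1\le\frac12y\sinh y$, the right side is at most $\frac14\sum_i\psi_L(G_i)$. Also $\langle a,G\rangle=\frac12\sum_i\psi_L(G_i)$. The Donsker--Varadhan inequality states that
\[
\langle a,G\rangle-\ln\E e^{\langle a,S\rangle}\le\KL(P_{S\mid W}\|P_S).
\]
Averaging over $W$ finishes the proof.
\end{proof}

Apply the lemma conditionally on $\theta$, with $W=\sigma_t$. With~\eqref{eq:stein} and Jensen's inequality, we get
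\begin{equation}\label{eq:bennett}
\E\sum_i\psi_n(\bar v_i)\le4m.
\end{equation}
This uses only the size of the last state. The next lemma gains a logarithm by using the earlier states as well.

\begin{lemma}\label{lem:scales}
Fix $\theta$ and $t\le n$. Every randomized $m$-bit machine reading i.i.d.\ samples from $p_\theta$ satisfies
\[
\E\bigl\|\E[S_t\mid\sigma_t]\bigr\|_1\le C\sqrt{\frac{mn}{\log(2+n/m)}}.
\]
\end{lemma}

\begin{proof}
If $n<4m$, use $\|S_t\|_1\le2n\le4\sqrt{mn}$. Otherwise the interval $[\sqrt{mn},n]$ contains $J\ge\lfloor\frac12\log(n/m)\rfloor\ge1$ powers of two. Stop the machine at time $t$: put $\sigma_j=\sigma_t$ for $j>t$ and $\sigma_j=\sigma_0$ for $j<0$. Let $\xi_j$ be the $j$-th score, with $\xi_j=0$ outside $[1,t]$.

The states form a Markov chain, so the quantities
\[
I_b(L)=H(\sigma_b\mid\sigma_{b-2L})-H(\sigma_b\mid\sigma_{b-L})=I(\sigma_{b-L};\sigma_b\mid\sigma_{b-2L})
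\]
are nonnegative. For each $b$, their sum over our $J$ values of $L$ telescopes to at most $m$. We can thus fix $L\in[\sqrt{mn},n]$ such that, writing $I_b=I_b(L)$,
\[
I_*:=\sum_{b=1}^{3n}I_b\le\frac{3mn}J.
\]

For $1\le b\le3n$, let $A_b=\sum_{b-2L<j\le b-L}\xi_j$ and $G_b=\E[A_b\mid\sigma_{b-2L},\sigma_b]$. Each score occurs in exactly $L$ of these sums, so $S_t=\frac1L\sum_bA_b$. Fix a residue $o$ modulo $2L$. The states $(\sigma_b)_{b\in\mathbb Z,\,b\equiv o}$ include $\sigma_t$. By the Markov property, for $b\equiv o$ the expectation of $A_b$ given all these states is $G_b$. Jensen's inequality now gives
\begin{equation}\label{eq:offsets}
\E\bigl\|\E[S_t\mid\sigma_t]\bigr\|_1\le\frac1L\sum_o\E\Bigl\|\sum_{b\equiv o}G_b\Bigr\|_1.
\end{equation}

The sum $A_b$ is independent of $\sigma_{b-2L}$, and $I(A_b;\sigma_b\mid\sigma_{b-2L})\le I_b$ by data processing. Lemma~\ref{lem:score}, applied conditionally on $\sigma_{b-2L}$, gives $\E\sum_i\psi_L(G_{b,i})\le4I_b$. Write $G_b=G_b'+G_b''$, where $G_b'$ keeps the entries of absolute value at most $8L/k$. By~\eqref{eq:psi},
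\[
\E\|G_b'\|_2^2\le64LI_b/k,\qquad \E\|G_b''\|_1\le8I_b.
\]
Subtract from each part its expectation given $\sigma_{b-2L}$. Their sum is unchanged, because $\E[G_b\mid\sigma_{b-2L}]=0$. The first bound still holds, and the second at most doubles. Along $b\equiv o$, the centered $G_b'$ are martingale differences, and hence orthogonal. Put $I^o=\sum_{b\equiv o}I_b$. Using $\|\cdot\|_1\le\sqrt{k/2}\,\|\cdot\|_2$, we obtain
\[
\E\Bigl\|\sum_{b\equiv o}G_b\Bigr\|_1\le\sqrt{32LI^o}+16I^o.
\]
By Cauchy--Schwarz over the $2L$ residues, \eqref{eq:offsets} is at most $8\sqrt{I_*}+16I_*/L\le62\sqrt{mn/J}$.
\end{proof}

\subsection{Choosing the threshold}

First take $\tau=0$. Then $w=0$, so~\eqref{eq:need} applies, and~\eqref{eq:cost} gives $\gamma\le\frac{10}k\max_t\E\|v^t\|_1$. By~\eqref{eq:stein} and Lemma~\ref{lem:scales},
\[
\E\|v\|_1\le\frac{\alpha^2}2\E\|g\|_1\le C\eps^2\sqrt{\frac{mn}{\log(2+n/m)}}.
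\]
We also have $\ln\E e^{\langle a,\theta\rangle}\le\alpha^2\|a\|_2^2/2$. The Donsker--Varadhan inequality with $a=v/\alpha^2$ then gives $\E\|v\|_2^2\le2\alpha^2I(\theta;\sigma_t)\le2\alpha^2m$, so that $\E\|v\|_1\le\alpha\sqrt{km}$. These two estimates prove~\eqref{eq:lb1}.

Now suppose that $\rho:=R/10^6\ge2$, and take $\tau=4\alpha^2n\rho/k$. The adversary then acts on the coordinates with $|\bar v_i|>8n\rho/k$. On the other coordinates, \eqref{eq:psi} gives $\bar v_i^2\le(8n/k)(1+\rho)\psi_n(\bar v_i)$. By~\eqref{eq:bennett}, the right side of~\eqref{eq:kl} is at most
\[
\frac{2n}k\cdot\frac{\alpha^4}4\cdot\frac{8n}k(1+\rho)\cdot4m=\frac{10^4(1+\rho)}R\le\frac1{50}.
\]
So~\eqref{eq:need} applies again, and we bound $\E F$ in two ways.

On the attacked coordinates, $|\bar v_i|\le\psi_n(\bar v_i)/\arsinh\rho$. Thus~\eqref{eq:cost} and~\eqref{eq:bennett} give $\E F\le2\alpha^2mn/(k\arsinh\rho)$. Since $\E F\ge\gamma n/10$, this is the first part of~\eqref{eq:lb2}.

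For the second part, let $N_i$ count the true samples that fall in pair $i$. Then $\E e^{N_i}\le e^{4n/k}$, and~\eqref{eq:stein} gives $|\bar v_i|\le2\E[N_i\mid\sigma_t]$. By Markov's and Jensen's inequalities,
\[
\Pr[|v_i|>\tau]\le e^{-4n\rho/k}\,\E e^{N_i}\le e^{-2n\rho/k}.
\]
As $|v_i|\le1$, we get $1/10\le\E F\le ne^{-2n\rho/k}$. Hence $\ln(10n)\ge2\cdot10^{-6}k/(\eps^4mn)$, which completes the proof of Theorem~\ref{thm:lb}.

\begin{remark}[Secrets help]\label{rk:secret}
Let $\eps$ be constant, $n=Ck$ and $\gamma=\eps/10$. With probability $0.99$, every corrupted stream has empirical distance to uniform at most $0.2\eps$ if $p=u$, and at least $0.8\eps$ if $p$ is far. An $\ell_1$ sketch approximates this distance within a factor $1.1$ using $O(\log k)$ bits~\cite{KNW}, provided that the stream is independent of the sketch's coins. By~\eqref{eq:lb1}, a deterministic tester needs $\Omega(k)$ bits, whatever its number of samples. This parallels the classical separation for frequency moments of worst-case streams~\cite{AMS}.
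\end{remark}

\section{Robustness via Repetition}

All our testers rest on the following expectation gap.

\begin{lemma}[{\cite[Lemma~4]{DGPP}}]\label{lem:gap}
There is an absolute constant $c_0>0$ with the following property. Let $Z$ be the total variation distance to uniform of the empirical distribution of $L\ge6$ samples, on a domain of size $D\ge2$. If $\tv(p,u)\ge\delta\ge0$, then
\[
\E_pZ-\E_uZ\ge c_0\min\bigl(\delta^2L^2/D^2,\ \delta^2\sqrt{L/D},\ \delta\bigr).
\]
\end{lemma}

To prove Theorem~\ref{thm:rep}, cut the stream into $T=\lfloor n/L\rfloor$ batches of size $L=\lfloor m/(4\log k)\rfloor$. By~\eqref{eq:regime}, $6\le L\le\min(n,k)$. For a batch, let $Y$ be its size minus its number of distinct elements. The tester stores the current batch and the sum $U$ of the values $Y$, which takes at most $m$ bits. Since $L\le k$, we have $Y=kZ-k+L$, so this is the statistic of~\cite{CY}.

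Under $u$, the sum $U$ has mean $\mu\le TL^2/k$. By Lemma~\ref{lem:gap}, under a far distribution its mean is larger by at least $G=c_0T\eps^2L^2/k$. The tester rejects if $U>\mu+G/2$.

Deleting a sample from a batch lowers $Y$ by one if its value occurs elsewhere in the batch, and otherwise leaves $Y$ unchanged. At most $2Y$ samples are of the first kind. The Efron--Stein inequality thus gives $\Var Y\le2\E Y$ for every $p$, and so $\Var U\le2\E U$. Write $\E U=\mu+G'$, where $G'=0$ or $G'\ge G$. By Chebyshev's inequality,
\[
\Pr\Bigl[|U-\E U|\ge\tfrac14\max(G,G')\Bigr]\le32\Bigl(\frac\mu{G^2}+\frac1G\Bigr)=O\Bigl(\frac{k}{\eps^4nL}\Bigr),
\]
which is at most $1/3$ by the assumption on $n$. One replacement changes $U$ by at most one. Outside the event above, the answer therefore survives any $G/4$ replacements. As $G/4\ge c_0\eps^2Ln/(8k)$, Theorem~\ref{thm:rep} follows.

\section{Robustness via Domain Compression}\label{sec:comp}

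It is convenient to work with a short stream, and with a domain whose size is a power of two. A \emph{block tester with budget $B$} reads two consecutive blocks of $L$ samples. Its answer depends only on its coins and on the two multisets. With probability at least $0.99$, it must be correct under every replacement of at most $B$ samples in each block. The following routine reduction is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:rounds}
Let $k'$ be the largest power of two not exceeding $k$, let $\eps'=\eps/4$, and let $L=\lfloor n_0/16\rfloor$. Assume $n_0\ge C/\eps^2$ and $B\le\eps L$. An $M$-bit block tester for $(k',\eps')$ with budget $B$ yields a tester for $(k,\eps)$ that uses $2M+O(\log n)$ bits and tolerates the rate $B/(20n_0)$. The reduction uses no coins.
\end{lemma}

The hypotheses of Theorems~\ref{thm:comp} and~\ref{thm:det} imply $n_0\ge\sqrt k/\eps^2$, so the lemma is available. In this section and the next, we rename $k',\eps'$ as $k,\eps$. Then $k$ is a power of two and $L\le k/\eps^2$.

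Let $q$ be the power of two in $(c_1s/2,c_1s]$, for a small constant $c_1$. Then $2q\le\min(L,k)$, and by~\eqref{eq:regime} we may assume that $q$ exceeds any given constant. A histogram of at most $L$ samples on $2q$ bins takes
\[
\Bigl\lceil\log\binom{L+2q}{2q}\Bigr\rceil=O\bigl(q\log(2+L/q)\bigr)=O\bigl(c_1\log(1/c_1)\,m\bigr)
\]
bits, which is as small a fraction of $m$ as we wish. Put
\[
\Delta=\frac{\eps^2\sqrt{qL}}k\le\eps\sqrt{\frac qk},\qquad \Lambda=L\Delta^2\le q.
\]
It suffices to build a block tester with budget $c\Delta L$. Note that $\Lambda=\Theta(s\min(1,\eps^4n^2/k^2))$. So $\Lambda$ exceeds a large constant under the hypotheses of Theorem~\ref{thm:comp}, and a large multiple of $\ell$ under those of Theorem~\ref{thm:det}.

A map $h\colon[k]\to[2q]$ is \emph{balanced} if its fibers have equal size, so that it sends uniform to uniform. It is \emph{good} for $p$ if $h(p)$ is at distance at least $10^{-4}\eps\sqrt{q/k}$ from uniform. Let $Z_h$ be the empirical distance to uniform of a block hashed by a balanced $h$. Its mean $\mu$ under $u$ does not depend on $h$. By Lemma~\ref{lem:gap}, $\E_pZ_h\ge\mu$ always, and $\E_pZ_h\ge\mu+96\eta\Delta$ if $h$ is good, where $\eta\in(0,1)$ is an absolute constant.

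Given a list of balanced maps, the procedure \textsc{Check} rejects if the average of their statistics $Z_h$ exceeds $\mu+\eta\Delta/2$. One replacement changes this average by at most $1/L$. McDiarmid's inequality, applied with deviation $\eta\Delta/4$, gives the following.

\begin{lemma}\label{lem:check}
Fix a list of balanced maps. Suppose that $p=u$, or that $p$ is far and at least a $1/96$ fraction of the list is good for $p$. Then, except with probability $2e^{-\eta^2\Lambda/8}$, \textsc{Check} is correct under every replacement of at most $\eta\Delta L/4$ samples.
\end{lemma}

We obtain good maps from a two-bin form of domain compression~\cite{ACHST}. We include a proof because we need exact balance.

\begin{lemma}\label{lem:split}
A set $D$ of size $2^\nu\ge2$ has a random split into equal halves $D_+,D_-$, described by $O(\nu)$ random bits, such that for every $\delta\in\mathbb R^D$, with probability at least $1/24$,
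\[
|\delta(D_+)|+|\delta(D_-)|\ge\frac{\|\delta\|_1}{2\sqrt{|D|}}.
\]
\end{lemma}

\begin{proof}
Identify $D$ with $\mathbb F_2^\nu$. Draw $a$ uniformly, replacing $0$ by a fixed nonzero vector, and pair each $x$ with $x+a$. Use $4$-wise independent fair signs to choose which element of each pair goes to $D_+$.

Let $W=\delta(D_+)-\delta(D_-)$ and $V=\sum_x(\delta_x-\delta(D)/|D|)^2$. Let $Q$ be the sum of $(\delta_x-\delta_{x+a})^2$ over the pairs. Then $Q\le2V$, and
\[
\E W^2=\E Q\ge\frac1{2|D|}\sum_{x,y}(\delta_x-\delta_y)^2=V,\qquad \E W^4\le3\E Q^2\le6(\E W^2)^2.
\]
By the Paley--Zygmund inequality, $W^2\ge V/2$ with probability at least $1/24$. In that case
\[
\bigl(|\delta(D_+)|+|\delta(D_-)|\bigr)^2=\max(\delta(D)^2,W^2)\ge\frac{\delta(D)^2+V}3\ge\frac{\|\delta\|_2^2}3\ge\frac{\|\delta\|_1^2}{3|D|}.\qedhere
\]
\end{proof}

Cut $[k]$ into $q$ equal intervals, called cells, and split each by Lemma~\ref{lem:split} using one common seed. This defines a balanced map. Let $p$ be far and $\delta=p-u$. In expectation, the cells in which the split succeeds carry at least a $1/24$ fraction of $\|\delta\|_1$. With probability at least $1/48$ they carry at least a $1/48$ fraction, and then the map is good.

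Now draw a large constant number of independent seeds. With probability $0.999$, at least a $1/96$ fraction of the resulting maps is good. By Lemma~\ref{lem:check}, running \textsc{Check} on the second block is a block tester with budget $\eta\Delta L/4$. It stores $O(\log k)$ bits of seeds and a constant number of histograms. This proves Theorem~\ref{thm:comp}.

\section{Derandomizing via Sampling Noise}

We keep the notation of Section~\ref{sec:comp}, and use the first block to choose the map. The hypotheses of Theorem~\ref{thm:det} give $q\le\eps k$ and $\Lambda\ge C\ell$. The first step is to make bad maps exponentially rare.

\begin{lemma}\label{lem:reliable}
If $q\le\eps k$, there is a random balanced map that is good for each far $p$ with probability at least $1-2e^{-cq}$.
\end{lemma}

\begin{proof}
Partition $[k]$ into $q$ equal cells uniformly at random. Split each cell by Lemma~\ref{lem:split}, with independent seeds.

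The deficits $(1/k-p(x))_+$ lie in $[0,1/k]$ and sum to more than $\eps$. The total deficit $Y$ of a cell therefore satisfies
\[
\E Y\ge\eps/q\ge1/k,\qquad \E Y^2\le(\E Y)^2+\E Y/k\le2(\E Y)^2.
\]
By the Paley--Zygmund inequality, $Y\ge\eps/(2q)$ with probability at least $1/8$. These $q$ events are increasing in disjoint sets of coordinates of a randomly permuted vector. They are thus negatively associated~\cite{JP}, and Hoeffding's bound applies to them~\cite{DR}. Except with probability $e^{-q/128}$, at least $q/16$ of them occur.

Given this, the split succeeds in at least $q/768$ of these cells, except with probability $e^{-cq}$. Each such cell contributes at least $\frac{\eps}{4q}\sqrt{q/k}$ to the $\ell_1$ distance after hashing. The total variation distance is then at least $\frac{\eps}{6144}\sqrt{q/k}$.
\end{proof}

The second step is to extract a seed which the adversary cannot move into a very small set.

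\begin{lemma}\label{lem:ext}
Let $K$ divide $k$, and let $K\le cL$ and $B\le c\sqrt{KL}$. There is a function $\mathrm{Ext}$, with values in $\{0,1\}^K\cup\{\bot\}$, of the counts of a block in $K$ equal intervals of $[k]$, with the following properties.
\begin{enumerate}
\item[(a)] If $p=u$, then with probability at least $0.999$ no replacement of at most $B$ samples yields $\bot$.
\item[(b)] For every $p$ and every $\mathcal S\subseteq\{0,1\}^K$, the probability that some replacement of at most $B$ samples yields a string in $\mathcal S$ is at most
\[
0.001+e\sqrt L\,\bigl(2^{-3K/4}|\mathcal S|+e^{-cK}\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\kappa=1/100$ and $d=\lfloor\frac\kappa4\sqrt{L/K}\rfloor\ge1$, and let $M_1,\dots,M_K$ be the counts. Output $\bot$ if $(M_i/L)_i$ is at total variation distance more than $\kappa/4$ from uniform. Otherwise output the string $y$ given by
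\[
y_i=\lfloor M_i/d\rfloor\bmod2.
\]

The sampling error of $(M_i/L)_i$ in total variation has mean at most $\frac12\sqrt{K/L}$, so it is at most $\kappa/8$ with probability $0.999$. Replacements add at most $B/L\le\kappa/8$. This proves (a).

Call an interval \emph{light} if its mass under $p$ is below $1/(4K)$. If more than $\kappa K$ intervals are light, the interval masses are at distance more than $3\kappa/4$ from uniform. With probability $0.999$ every replacement then yields $\bot$, and (b) holds. So assume that at most $\kappa K$ intervals are light.

Let $d_0=\lfloor\kappa d/8\rfloor$. Call a non-light interval \emph{fragile} if its uncorrupted count modulo $d$ is among the $d_0$ smallest or the $d_0$ largest residues. If an interval is neither light nor fragile, then flipping its bit requires changing its count by more than $\kappa d/8$. The counts change by at most $2B$ in total, so at most $16B/(\kappa d)\le\kappa K$ such bits flip. The adversary can therefore reach $\mathcal S$ only if one of two events occurs:
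\begin{enumerate}
\item[(i)] more than $\kappa K$ intervals are fragile;
\item[(ii)] the string $y$ of the uncorrupted counts is within Hamming distance $3\kappa K$ of $\mathcal S$.
\end{enumerate}

We bound these events for independent Poisson counts with the same means. This costs a factor $e\sqrt L$, since such counts sum to $L$ with probability at least $1/(e\sqrt L)$, and conditioning on this restores the true law.

For a unimodal distribution on the integers, a residue class modulo $Q$ has probability at most $1/Q$ plus the largest point mass. Indeed, each term of the class other than the largest is at most the average of the $Q$ consecutive terms that start there and run towards the largest, and these windows are disjoint. A Poisson distribution of mean $\lambda$ is unimodal, with point masses at most $1/\sqrt\lambda$. For a non-light interval we have $\lambda\ge L/(4K)$, so $2d\le\kappa\sqrt\lambda$. Each residue modulo $2d$ thus has probability at most $(1+\kappa)/(2d)$.

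It follows that a non-light interval is fragile with probability at most $4d_0(1+\kappa)/(2d)\le\kappa/2$. By Hoeffding's bound, (i) has probability at most $e^{-\kappa^2K/2}$. It also follows that each value of $y$ has probability at most $((1+\kappa)/2)^{(1-\kappa)K}\le2^{-0.97K}$. A Hamming ball of radius $0.03K$ has at most $2^{0.2K}$ points, so (ii) has probability at most $2^{-3K/4}|\mathcal S|$.
\end{proof}

The last step is to index the maps by seeds of the right length. Let $K$ be the power of two in $(c_2\Lambda/2,c_2\Lambda]$, for a small constant $c_2$. Then $K\le c_2q\le c_2L$, $K$ divides $k$, and $K$ is at least a large multiple of $\ell$. Since $\sqrt{KL}=\Theta(\Delta L)$, we can choose a budget $B=\Theta(\Delta L)$ that is allowed by both Lemma~\ref{lem:check} and Lemma~\ref{lem:ext}.

For a block $X\in[k]^L$ and an answer $o$, say that $h$ \emph{fails on $(X,o)$} if some replacement of at most $B$ samples of $X$ makes \textsc{Check}, run with the single map $h$, give the other answer. Let $f(X,o)$ be the probability of this for the random map of Lemma~\ref{lem:reliable}. Suppose that $p$ is uniform or far, with correct answer $o$. For small enough $c_2$, Lemmas~\ref{lem:check} and~\ref{lem:reliable} give
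\begin{equation}\label{eq:fail}
\E_{X\sim p^L}f(X,o)\le2e^{-\eta^2\Lambda/8}+2e^{-cq}\le2^{-K}.
\end{equation}

Draw independent copies $h_y$ of the random map, one for each $y\in\{0,1\}^K$. Let $\mathcal S(X,o)$ be the set of $y$ for which $h_y$ fails on $(X,o)$. By Hoeffding's bound,
\begin{equation}\label{eq:table}
2^{-K}|\mathcal S(X,o)|\le f(X,o)+2^{-K/3}
\end{equation}
except with probability $\exp(-2^{1+K/3})$. There are $2k^L$ pairs $(X,o)$, and $2^{K/3}\ge L\ln k$ because $L\le k/\eps^2$ and $K\ge C\ell$. So some table $(h_y)_y$ satisfies~\eqref{eq:table} for all pairs at once. Fix it, and consider Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{A deterministic block tester}\label{alg}
\begin{algorithmic}[1]
\State Count the samples of the first block in $K$ equal intervals, and let $y$ be the value of $\mathrm{Ext}$.
\State If $y=\bot$, output \reject.
\State Keep the histogram of the second block hashed by $h_y$.
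\State Output \reject\ if $Z_{h_y}>\mu+\eta\Delta/2$, and \accept\ otherwise.
\end{algorithmic}
\end{algorithm}

The algorithm stores $K\le q$ bits and one histogram with at most $2q$ bins, so it fits in memory. Let $X$ be the uncorrupted second block and $o$ the correct answer. The adversary can cause an error only by producing $\bot$ when $p=u$, or by producing a seed in $\mathcal S(X,o)$. This set is independent of the uncorrupted first block, so Lemma~\ref{lem:ext} applies conditionally on $X$. By~\eqref{eq:fail} and~\eqref{eq:table}, $\E|\mathcal S(X,o)|\le2^{1+2K/3}$. The probability that an error can be caused is therefore at most
\[
0.002+e\sqrt L\,\bigl(2^{1-K/12}+e^{-cK}\bigr)\le0.01,
\]
again because $K\ge C\ell$. Lemma~\ref{lem:rounds} now yields Theorem~\ref{thm:det}.

\section{Discussion and future work}

Some logarithmic gaps remain. For $n\gg k/\eps^2$ our bounds on the rate differ by a factor $\sqrt{\log(2+k/(\eps^2m))}$. Closing this gap means deciding whether a very long stream lets a robust tester avoid paying for its counters. We have also located the jump near $n=k/(\eps^2\sqrt m)$ only up to a logarithmic factor.

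It would be good to make the table of Theorem~\ref{thm:det} explicit, and to remove the condition $s\le\eps k$, which is used only in Lemma~\ref{lem:reliable}. Finally, our attack reads the whole state. It is natural to ask what happens when a few bits of it are kept secret, between Theorem~\ref{thm:lb} and Remark~\ref{rk:secret}.

\appendix
\section{About rounds and domain sizes}\label{app}

We prove Lemma~\ref{lem:rounds}. Cut the stream into $T=\lfloor n/n_0\rfloor$ rounds of $n_0$ samples. Cover $[k]$ by two intervals, consisting of its first $k'$ and its last $k'$ elements. In each round, run two tests in parallel for each interval $I$.
\begin{itemize}
\item Reject if the fraction of the round that falls in $I$ differs from $k'/k$ by more than $\eps/8$.
\item From each half of the round, take the first $L$ samples that fall in $I$, padding with a fixed element of $I$ if there are too few. Run the block tester on these two blocks.
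\end{itemize}
The round rejects if any of its tests does. The final answer is the majority over the rounds.

One replacement in the stream changes the multiset of a block by at most one replacement. Moreover, $B$ replacements change the fraction in $I$ by at most $B/n_0\le\eps/16$. Since $n_0\ge C/\eps^2$, the sampling error of that fraction is at most $\eps/16$ with probability $0.999$. If $p(I)\ge0.4$, then with probability $0.999$ the uncorrupted round needs no padding for $I$. Given this, its two blocks are i.i.d.\ from $p$ conditioned on $I$.

Call a round \emph{safe} if it answers correctly under every replacement of at most $B$ of its samples. If $p=u$, the observations above show that a round is safe with probability at least $0.95$. If $p$ is far, one of the two intervals has $\sum_{x\in I}|p(x)-1/k|>\eps$, and there are two cases. If $|p(I)-k'/k|>\eps/4$, the first test rejects whenever the sampling error is at most $\eps/16$. Otherwise $p(I)\ge0.4$ and $\sum_{x\in I}|p(x)-p(I)/k'|>3\eps/4$. Then $p$ conditioned on $I$ is more than $\eps'$ from uniform, and the guarantee of the block tester applies. In both cases the round is safe with probability at least $0.95$.

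By Markov's inequality, with probability at least $4/5$ fewer than $T/4$ rounds are unsafe. At rate $B/(20n_0)$ the adversary has at most $BT/10$ replacements, so it exceeds $B$ in at most $T/10$ rounds. The majority is then correct.

\end{document}
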